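# The Limits of a Single Coordinate: Exact Conditional Coverage Rates for Local-Rank Calibration of a Fixed Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-rank conformal calibration [Li and He, 2026] compares each conformity score with those of its $k$ nearest neighbors along one real coordinate. We determine how much can be gained by choosing that coordinate well. The score is fixed and the covariate is uniform on $[0,1]^d$. The conditional score distribution is twice differentiable in the covariate, with density bounded above and below. We measure the largest conditional coverage error over $L$ nominal levels, at a fixed high confidence.

With $m$ calibration points, and with the coordinate and $k$ learned from $m$ further points, the minimax error has order $m^{-1/\theta}$, where

$$\theta=\min\{\max\{L+1,\ d/2+2\},\ d+3/2\}.$$

For $d\ge2$, one learned coordinate therefore matches localization in the full covariate space exactly when $L\le d/2+1$. The loss beyond this threshold is geometric. It occurs for a single smooth distribution and every measurable coordinate, even one chosen with knowledge of that distribution. We also determine the exact rates for such oracle coordinates and for coordinates fixed in advance.

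## 1 Introduction

Conformal prediction turns a fitted score into prediction sets with finite-sample marginal coverage [Vovk et al., 2005]. Coverage at a given covariate value cannot be guaranteed in the same distribution-free way [Vovk, 2012, Barber et al., 2021]. Localized methods approximate it by calibrating on observations that resemble the test point [Guan, 2023].

The RLR-CHR method of Li and He [2026] measures resemblance along a single coordinate, the logarithm of a fitted scale. For $m$ calibration points and $k$ neighbors, their Theorem 2 bounds the conditional coverage error at any fixed level by

$$\eta+k^{-1/2}+(k/m)^{1/2},\tag{1}$$

apart from logarithms and discretization. Here $\eta$ is the largest variation of the conditional score distribution within a neighborhood. The authors note that scale can miss changes in shape, and they suggest a learned one-dimensional projection as a remedy.

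We ask how far any such projection can improve the method. We optimize over all measurable coordinates and all neighborhood sizes, for a fixed score, a uniform design, and the smoothness class of Assumption 1 below. The answer depends on the number $L$ of levels at which the same conformal $p$-value must be accurate.

Our contributions are the following.

- **Lower bounds.** For $L\ge2$, one smooth distribution forces every coordinate to have error at least of order $m^{-1/\min\{L+1,\,d+3/2\}}$ with probability bounded away from zero. A coordinate fixed in advance has worst-case error at least of order $m^{-1/(d+3/2)}$, even at one level.
- **Constructions.** Two coordinates attain these bounds with the rank test unchanged. The second works with any estimate of the conditional score distribution whose densities obey the same bounds. It pays only linearly for the estimation error.
- **Exact rates.** We obtain the minimax rates for fixed, learned and oracle coordinates, with no logarithmic gaps.

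### 1.1 Related work

The local-rank test is a nearest-neighbor form of localized conformal prediction [Guan, 2023, Hore and Barber, 2025]. Min et al. [2026] and Conrad et al. [2026] bound conditional coverage errors for a given localizer, and Ohn [2026] proves minimax bounds for conformal highest-density sets. Our lower bounds concern the best localizer on the line. For $d\ge2$ and $L>d/2+1$, they exceed the usual nonparametric bound [Stone, 1982] by a power of $m$.

Pestov [2013] observed that nearest-neighbor classification remains universally consistent after a Borel isomorphism onto the line. We quantify the cost of such reductions for calibration. A related loss is known for Mondrian trees, where a single tree cannot exploit two derivatives but a forest can [Mourtada et al., 2020].

Two of our ingredients have antecedents in geometry. The length of a curve that passes near most of a cube is studied in the irrigation problem [Mosconi and Tilli, 2005], and we use its elementary covering bound when $L\le d$. Schibler et al. [2025] describe nearest-neighbor sets on the line as monotone windows and decide which graphs are realizable. Lemma 3 is a population version of that realization problem, and we do not claim its combinatorial content as new.

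Section 2 describes the procedure and the two coordinates. Section 3 states the results, Section 4 discusses their scope, and Appendix A contains the proofs.

## 2 Methodology

### 2.1 Background

Let $(X_i,E_i)$, $i\le m+1$, be i.i.d. with law $P$. The covariate $X_i$ is uniform on $[0,1]^d$, and $E_i\in[0,1]$ is a fixed score of the $i$th observation. Write $F_x$ for its conditional distribution function. Let $\mathcal C$ be the set of distribution functions on $[0,1]$ with density in $[1/2,2]$. Throughout, $F_x\in\mathcal C$.

A *rule* is a pair $(g,k)$ with $1\le k<m$ and $g$ real-valued and measurable. Its localization coordinate is $Z_i=g(X_i,\xi_i)$, where the $\xi_i$ are independent uniform variables on $(0,1)$. We require only that $Z_i$ be atomless. Index $m+1$ is the test point, and we abbreviate $X=X_{m+1}$ and $Z=Z_{m+1}$.

We use the test of Li and He [2026]. Let $\mathcal N_i$ contain $i$ and its $k$ nearest neighbors in the coordinate among all $m+1$ points. After replacing $E_{m+1}$ by a candidate value $e$, set

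$$A_i(e)=\sum_{l\in\mathcal N_i}\mathbf 1\{E_l\le E_i\},\qquad 
\pi(e)=\frac{1+\sum_{i\le m}\mathbf 1\{A_i(e)\ge A_{m+1}(e)\}}{m+1}.$$

The $p$-value $\pi$ is nonincreasing. By exchangeability, accepting the scores with $\pi(e)>\alpha$ gives marginal coverage at least $1-\alpha$ for every rule.

Fix distinct levels $p_j=1-\alpha_j\in(0,1)$, $j\le L$, and let $\hat e_j=\sup\{e\in[0,1]:\pi(e)>\alpha_j\}$. The coverage conditional on the calibration data and on $(X,Z)$ is $F_X(\hat e_j)$. We study

$$\mathrm{Err}=\max_{j\le L}|F_X(\hat e_j)-p_j|.$$

### 2.2 The proposed coordinates

#### 2.2.1 The strip coordinate

Put $\epsilon=m^{-1/(d+3/2)}$ and $n=\lceil1/\epsilon\rceil$. Divide the range of $(x_2,\dots,x_d)$ into $n^{d-1}$ equal cubes, and let $I(x)$ be the integer index of the cube containing these coordinates. The strip rule is

$$g(x)=x_1+2I(x),\qquad k=\lceil\epsilon^{-2}\rceil.$$

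Its neighborhoods have width of order $\epsilon$ and length of order $\sqrt\epsilon$. Most are centered in the long direction, so the first-order bias in that direction cancels.

#### 2.2.2 The quantile-matching coordinate

The second construction starts from a working model $\tilde F_x\in\mathcal C$ with quantiles $\tilde q_j(x)=\tilde F_x^{-1}(p_j)$. It groups covariates by $L-1$ of these quantiles. Within a group, it matches the remaining quantile by positioning each neighborhood suitably around its center.

**Algorithm 1** (Quantile matching).

**Input:** the model $\tilde F$, the levels, $m$, and $\delta\in(0,1)$.

1. Set $\epsilon=m^{-1/(L+1)}$, $Q=\lceil1/\epsilon\rceil^{L-1}$, $M=\lceil12Q/\delta\rceil$, $k=\lfloor m/M\rfloor$ and $N=Mk$.
2. Let the group label $G(x)\in\{1,\dots,Q\}$ enumerate the values of $(\lfloor\tilde q_j(x)/\epsilon\rfloor)_{2\le j\le L}$.
3. Let $U=U(X,\xi)$ be $N$ times the randomized probability integral transform of $G(X)+\tilde q_1(X)$. Then $U$ is uniform on $[0,N]$ and each group occupies an interval. Within a group, $\tilde q_1(X)=a(U)$ almost surely for a nondecreasing function $a$.
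4. Divide $(0,N]$ into *cells* $(i-1,i]$ and into $M$ *blocks* of $k$ consecutive cells. A block is *regular* if it has a neighboring block on each side and all three lie in one group.
5. Write $\tilde F^{[l]}=\mathbb E[\tilde F_X\mid l<U\le l+k]$. If cell $i$ is in an irregular block, let $l_i$ be the left endpoint of that block. Otherwise, let $l_i$ be the largest integer $l\in[i-k,i]$ with $\tilde F^{[l]}(a(i))\ge p_1$.
6. Obtain the increasing function $\Lambda$ from Lemma 3 applied to $l_1,\dots,l_N$.

**Output:** $g=\Lambda\circ U$ and $k$.

The function $\Lambda$ spaces the coordinate so that the nearest neighbors of a point in cell $i$ approximately fill the window $(l_i,l_i+k]$. Each irregular block is calibrated on itself. Its errors then average to zero and do not move the global rank threshold.

## 3 Theoretical results

**Assumption 1.** For every $x$, $F_x\in\mathcal C$. For every $t$, the map $x\mapsto F_x(t)$ is twice continuously differentiable, with all first and second partial derivatives bounded by one.

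Let $\mathcal P_d$ denote this class. The dimension and the levels stay fixed as $m$ grows. Probabilities include the draw of the test covariate, as in Theorem 2 of Li and He [2026].

**Theorem 1.** *There is $c>0$ such that the following hold for all sufficiently large $m$.*

*(a) If $L\ge2$, there is an infinitely differentiable law $P^*\in\mathcal P_d$, not depending on $m$, under which every rule satisfies*

$$\mathbb P\Big(\mathrm{Err}\ge c\,m^{-1/\min\{L+1,\,d+3/2\}}\Big)>\frac1{100}.$$

*(b) There are $d+1$ laws in $\mathcal P_d$, not depending on $m$, such that every rule satisfies, under at least one of them,*

$$\mathbb P\Big(|F_X(\hat e_1)-p_1|\ge c\,m^{-1/(d+3/2)}\Big)>\frac1{100(d+1)}.$$

To interpret the exponents, slide a neighborhood along the coordinate. Its average vector of conditional quantiles traces a curve of length $O(m/k)$. An error of $\epsilon$ requires this curve to pass near most conditional quantile vectors, while sampling noise requires $k\gtrsim\epsilon^{-2}$. If the vectors fill an $L$-dimensional cube, the curve needs length $\epsilon^{-(L-1)}$, which gives $m\gtrsim\epsilon^{-(L+1)}$.

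With $d+1$ levels, the vectors can instead fill a $d$-dimensional sphere. An average lies within $\epsilon$ of the sphere only if the averaged points have spread $O(\sqrt\epsilon)$. This slows the curve by a factor $\sqrt\epsilon$ and produces the extra half in $d+3/2$.

**Theorem 2.** *Fix $\delta\in(0,1)$. For all sufficiently large $m$, each of the following holds with probability at least $1-\delta$, with $C$ depending only on $d,L,\delta$.*

*(a) For every $P\in\mathcal P_d$, the strip rule has $\mathrm{Err}\le Cm^{-1/(d+3/2)}$.*

*(b) If $F_x,\tilde F_x\in\mathcal C$ for all $x$, then Algorithm 1 has*

$$\mathrm{Err}\le C\big(\rho+m^{-1/(L+1)}\big),\qquad \rho=\mathbb E\|\tilde F_X-F_X\|_\infty.$$

*Here no smoothness in $x$ is needed, and $C$ does not depend on $d$.*

*(c) For every $P\in\mathcal P_d$, the same rank test with Euclidean neighborhoods in $X$ and $k=\lceil m^{4/(d+4)}\rceil$ has $\mathrm{Err}\le Cm^{-2/(d+4)}$.*

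We compare three ways to choose a rule.

- A *fixed* rule depends only on $m,d,\delta$ and the levels.
- A *learned* rule may also use an independent sample of $m$ pairs from $P$.
- An *oracle* rule may depend on $P$ itself.

For each type, let $R_m$ be the infimum of the $\epsilon$ for which some choice of that type has $\mathbb P(\mathrm{Err}\ge\epsilon)\le\delta$ for every $P\in\mathcal P_d$.

**Theorem 3.** *Fix $d,L\ge1$, the levels, and $0<\delta\le1/(100(d+1))$. Then $R_m\asymp m^{-1/\theta}$, where*

$$\begin{aligned}
\theta_{\rm fixed}&=d+3/2,\\
\theta_{\rm learned}&=\min\{\max\{L+1,\ d/2+2\},\ d+3/2\},\\
\theta_{\rm oracle}&=\min\{L+1,\ d+3/2\}.
\end{aligned}$$

*Among all score cutoffs computed from the two samples and $X$, the corresponding minimax rate is $m^{-2/(d+4)}$.*

Table 1: Optimal error rates for $d=4$.

| Localization | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L\ge5$ |
|---|---|---|---|---|---|
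| Fixed coordinate | $m^{-2/11}$ | $m^{-2/11}$ | $m^{-2/11}$ | $m^{-2/11}$ | $m^{-2/11}$ |
| Learned coordinate | $m^{-1/4}$ | $m^{-1/4}$ | $m^{-1/4}$ | $m^{-1/5}$ | $m^{-2/11}$ |
| Oracle coordinate | $m^{-1/2}$ | $m^{-1/3}$ | $m^{-1/4}$ | $m^{-1/5}$ | $m^{-2/11}$ |
| Full covariate | $m^{-1/4}$ | $m^{-1/4}$ | $m^{-1/4}$ | $m^{-1/4}$ | $m^{-1/4}$ |

Once $L\ge d+1$, complete knowledge of the distribution does not improve the worst-case rate of the strip coordinate.

**Remark 1.** The bound (1) cannot certify the strip rate for any coordinate. Take $P^*$ with $L=d+1$, and let $\phi$ be the map onto the sphere in Appendix A.3. Every test neighborhood contains a calibration point whose coordinate rank is a multiple of $k$. Hence $\phi(X)$ is within $C\eta$ of one of at most $m/k$ points determined by the calibration sample. It follows that $\eta\gtrsim(k/m)^{1/d}$ with probability at least $1/2$, and then (1) is at least of order $m^{-1/(d+2)}$.

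**Remark 2.** Li and He [2026] use scores with $T$ discrete values. Suppose $E$ is replaced by $\lceil TE\rceil$ with $T\ge m^3$. Outside an event of probability $O(1/m)$, no calibration scores tie. The discrete and continuous tests then agree unless the test score ties with a calibration score, so their conditional coverages differ by $O(m^{-2})$. We make no claim for coarser grids.

## 4 Conclusion

For a fixed score and a uniform design under Assumption 1, a learned one-dimensional projection is rate-optimal at a single level. For $d\ge2$ it remains so for up to $d/2+1$ levels. Beyond that number, no measurable projection and no neighborhood size can match localization in the full covariate space.

The lower bounds concern one coordinate and one value of $k$, shared by all levels and chosen independently of the calibration sample. They do not cover refitting the score, signed weights, or a separate coordinate for each level. Algorithm 1 uses the known covariate law and can be poorly conditioned, so we present it as a proof of attainability. Rates for coordinates of dimension between one and $d$ are left open.

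## References

R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 10(2):455–482, 2021.

A. Conrad, R. Isaev, D. Belomestny, E. Moulines, and S. Samsonov. Beyond marginal validity: Finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.

L. Guan. Localized conformal prediction: A generalized inference framework for conformal prediction. *Biometrika*, 110(1):33–50, 2023.

R. Hore and R. F. Barber. Conformal prediction with local weights: Randomization enables robust guarantees. *Journal of the Royal Statistical Society Series B*, 87(2):549–578, 2025.

X. Li and W. He. Beyond marginal coverage: Efficient localized conformal prediction via residual rank calibration. *NeurIPS*, 2026.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

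Y. Min, L. Peng, and C. Zou. A unified theory of conditional coverage in weighted conformal prediction. arXiv:2605.11602, 2026.

S. Mosconi and P. Tilli. Γ-convergence for the irrigation problem. *Journal of Convex Analysis*, 12, 2005.

J. Mourtada, S. Gaïffas, and E. Scornet. Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics*, 48(4), 2020.

I. Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.

V. Pestov. Is the $k$-NN classifier in high dimensions affected by the curse of dimensionality? *Computers & Mathematics with Applications*, 65, 2013.

T. Schibler, S. Suri, and J. Xue. Embedding graphs as Euclidean $k$NN-graphs. arXiv:2504.06503, 2025.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10(4):1040–1053, 1982.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

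V. Vovk. Conditional validity of inductive conformal predictors. *Asian Conference on Machine Learning*, 2012.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

## A Technical details and proofs

### A.1 Setup and notation

We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm. Constants $c,C$ never depend on $m$ or on the rule. We take $m$ large enough that $\alpha_j(m+1)\ge1$ for all $j$.

The class $\mathcal C$ is closed under mixtures. For $F,F'\in\mathcal C$, the map $F\circ F'^{-1}$ has slopes in $[1/4,4]$, and $\|F^{-1}-F'^{-1}\|\le2\|F-F'\|$.

The empirical distribution function of $n$ i.i.d. observations satisfies $\mathbb P(\|F_n-F\|>u)\le2e^{-2nu^2}$ [Massart, 1990]. Consequently,

$$\mathbb E\|F_n-F\|\le2/\sqrt n.\tag{2}$$

Let $\hat F$ be the empirical distribution function of the scores of the $k$ calibration neighbors of the test point. Let $\hat F_i$ be its analogue at calibration point $i$, formed from the other $m-1$ calibration points. For a level $p=1-\alpha$, set $b=\lfloor\alpha(m+1)\rfloor$ and let $\tau$ be the $b$th largest of the values $\hat F_i(E_i)$. Thus $\tau$ depends only on the calibration sample.

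### A.2 Auxiliary lemmas and proof of Theorem 2

**Lemma 1.** *If $\pi(e)>\alpha$, then $\hat F(e)\le\tau+1/k$. If $\pi(e)\le\alpha$, then $\hat F(e)\ge\tau$.*

*Proof.* Inserting the test point replaces at most one neighbor of $i$, so $|A_i(e)-1-k\hat F_i(E_i)|\le1$. The $b$th largest of $A_1(e),\dots,A_m(e)$ is therefore an integer in $[k\tau,k\tau+2]$. The inequality $\pi(e)>\alpha$ holds exactly when this integer is at least $A_{m+1}(e)=1+k\hat F(e)$. □

The next lemma also permits vector-valued $Z$, provided that every sphere has probability zero.

**Lemma 2.** *Let $\kappa\in(0,1)$ satisfy $|m\kappa-k|\le1$. Let $B(z)$ be the smallest closed ball about $z$ with probability $\kappa$, and define*

$$\bar F_z(t)=\mathbb P(E_1\le t\mid Z_1\in B(z)),\qquad \beta=F_X(\bar F_Z^{-1}(p))-p.$$

*With probability at least $1-\delta$, the cutoff at level $p$ satisfies*

$$|F_X(\hat e)-p-\beta|\le16|\mathbb E\beta|+\frac{C}{\delta\sqrt k},$$

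*where $C$ is an absolute constant.*

*Proof.* **Step 1: local empirical distributions.** Fix $z$ and take $m-1$ or $m$ independent observations, of which $K$ fall in $B(z)$. Then $\mathbb EK\le k+1$ and $\mathbb E|K-k|\le C\sqrt k$. These $K$ points and the $k$ nearest points form nested sets. Hence the sums of $\mathbf 1\{E_i\le t\}-\bar F_z(t)$ over the two sets differ by at most $|K-k|$. Applying (2) conditionally on $K$ gives

$$\mathbb E\|\hat F-\bar F_Z\|+\mathbb E\|\hat F_i-\bar F_{Z_i}\|\le C/\sqrt k.\tag{3}$$

**Step 2: the threshold.** The variables $V_i=\bar F_{Z_i}(E_i)$ are i.i.d. Given $(X_i,Z_i)$, the density of $V_i$ lies in $[1/4,4]$ on $[0,1]$. Their common distribution function $H$ satisfies $H(p)=p+\mathbb E\beta$.

The indicators of $\hat F_i(E_i)\le u$ and $V_i\le u$ can differ only if $|V_i-u|\le\|\hat F_i-\bar F_{Z_i}\|$. This norm is independent of $E_i$ given $(X_i,Z_i)$. By (3), the indicators differ with probability at most $C/\sqrt k$. The empirical distribution function $\hat H$ of the values $\hat F_i(E_i)$ therefore satisfies

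$$\mathbb E|\hat H(u)-H(u)|\le C/\sqrt k\quad\text{for each }u.$$

We have $\tau\le u$ exactly when $\hat H(u)\ge p':=(m-b+1)/m$, and $|p'-p|\le2/m$. For $v>0$, put $t=4(|\mathbb E\beta|+2/m+v)$. Then $H(p+t)\ge p'+v$ if $p+t<1$, and $H(p-t)\le p'-v$ if $p-t>0$. Since $\tau\in[0,1]$, Markov's inequality gives

$$\mathbb P(|\tau-p|>t)\le C/(v\sqrt k).$$

**Step 3: the cutoff.** Lemma 1 and continuity of $\bar F_Z$ give $|\bar F_Z(\hat e)-\tau|\le\|\hat F-\bar F_Z\|+1/k$. Moreover, $|F_X(\hat e)-p-\beta|\le4|\bar F_Z(\hat e)-p|$. Take $v$ to be a large multiple of $1/(\delta\sqrt k)$ and apply Markov's inequality to (3). □

**Lemma 3.** *Let $1\le k<N$ be integers, and let $l_1\le\dots\le l_N$ satisfy $l_i\in[i-k,i]\cap[0,N-k]$. Let $U$ be uniform on $[0,N]$. There is a continuous strictly increasing $\Lambda:[0,N]\to[0,1]$ with the following property. The ball about $\Lambda(u)$ having probability $k/N$ under the law of $\Lambda(U)$ has preimage $[s(u),s(u)+k]$, where*

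$$\mathbb E|s(U)-l_{\lceil U\rceil}|\le2.$$

*Proof.* Set $s_0=0$ and $s_i=(1-1/N)l_i+(i-ik/N)/N$. Then

$$0=s_0<\dots<s_N=N-k,\qquad |s_i-l_i|\le1,\qquad s_i<i<s_i+k\quad(0<i<N).$$

We seek $\Lambda$, linear between integers, with $\Lambda(0)=0$, $\Lambda(N)=1$ and

$$\Lambda(i)=\tfrac12\{\Lambda(s_i)+\Lambda(s_i+k)\},\qquad0<i<N.\tag{4}$$

Iterate the right side of (4), starting with all interior values zero. Each iterate is a nondecreasing function with values in $[0,1]$, and the iterates increase pointwise. They converge to a nondecreasing solution.

We show that this solution is strictly increasing. If $i\ge1$ were its largest integer zero, (4) would give $\Lambda(s_i+k)=0$ and hence $\Lambda(i+1)=0$, which is impossible. Thus $\Lambda(1)>0$. By symmetry, $\Lambda(N-1)<1$.

Now suppose that $i$ is the smallest integer with $\Lambda(i)=\Lambda(i+1)$. Then $1\le i\le N-2$, and (4) at $i$ and $i+1$ forces $\Lambda(s_i)=\Lambda(s_{i+1})$. So $\Lambda$ is constant on $[\lfloor s_i\rfloor,\lfloor s_i\rfloor+1]$. This contradicts minimality, because $s_i<i$.

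The midpoint map $s\mapsto\{\Lambda(s)+\Lambda(s+k)\}/2$ is strictly increasing on $[0,N-k]$. The value $s(u)$ is its inverse at $\Lambda(u)$, taken to be $0$ or $N-k$ outside its range. Thus $s(\cdot)$ is nondecreasing and $s(i)=s_i$. On $(i-1,i]$ we obtain $|s(u)-l_i|\le s_i-s_{i-1}+1$, and averaging over $i$ completes the proof. □

**Proof of Theorem 2(a) and (c).** Use $\kappa=k/m$, and note that $|\beta|\le\|\bar F_Z-F_X\|$ at every level.

For the strip rule, put $h=\kappa n^{d-1}/2\asymp\sqrt\epsilon$. For large $m$, the preimage of $B(g(x))$ is an interval of length $2h$ times the cube with index $I(x)$. If $x_1\in[h,1-h]$, the interval is centered at $x_1$, and Taylor's formula gives $\|\bar F_{g(x)}-F_x\|\le C(h^2+1/n)$. The remaining covariates have probability $2h$, and there the bound is $C(h+1/n)$. Hence $\mathbb E|\beta|\le C\epsilon$. Markov's inequality, Lemma 2 and a union bound over the levels prove (a).

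In (c), the balls have radius at most $Ch$, where $h=m^{-1/(d+4)}$. The linear Taylor term cancels except on a boundary layer of probability $O(h)$. Thus $\mathbb E|\beta|\le Ch^2$, and the same argument applies. □

**Proof of Theorem 2(b).** **Step 1: the windows are admissible.** Let cell $i$ lie in a regular block. On $\{i-k<U\le i\}$ we have $\tilde q_1(X)\le a(i)$, and on $\{i<U\le i+k\}$ we have $\tilde q_1(X)\ge a(i)$. Hence

$$\tilde F^{[i-k]}(a(i))\ge p_1\ge\tilde F^{[i]}(a(i)).$$

Consecutive functions $\tilde F^{[l]}$ differ by at most $1/k$. So $l_i$ exists, and

$$0\le\tilde F^{[l_i]}(a(i))-p_1\le1/k.\tag{5}$$

If cells $i$ and $i+1$ both lie in regular blocks, then $a(i+1)\ge a(i)$. Either $l_i=i-k$, or $l_i$ also qualifies for cell $i+1$. In both cases $l_{i+1}\ge l_i$. On an irregular block $(u,u+k]$, the sequence equals $u$, while the preceding term is at most $u$ and the following term is at least $u+1$. The sequence is therefore nondecreasing, and Lemma 3 applies.

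**Step 2: bias under the working model.** Write $\tilde F^*=\tilde F^{[l_{\lceil U\rceil}]}$ and $\tilde\beta_j=\tilde F_X((\tilde F^*)^{-1}(p_j))-p_j$. Let $\mathcal R$ be the event that $U$ lies in a regular block. At most $2+3(Q-1)$ blocks are irregular, so $\mathbb P(\mathcal R^c)\le\delta/4$.

On an irregular block, $\tilde F^*$ is the average of $\tilde F_X$ over that block. Consequently,

$$\mathbb E[\tilde\beta_j\mathbf 1_{\mathcal R^c}]=0.$$

On $\mathcal R$, the window lies in the group of $X$. A quantile of a mixture lies between the infimum and supremum of the component quantiles, so $|\tilde\beta_j|\le2\epsilon$ for $j\ge2$. For $j=1$, (5) gives $|\tilde\beta_1|\le4/k+2\{a(i)-a(i-1)\}$ on cell $i$. These increments sum to at most $Q$, and $Q/N\le1/k$. Hence

$$\mathbb E[|\tilde\beta_j|\mathbf 1_{\mathcal R}]\le2\epsilon+6/k\quad\text{for every }j.$$

**Step 3: the actual bias.** Let $\beta_j$ be the bias of Lemma 2 at level $p_j$, with $\kappa=1/M=k/N$. Shifting a window by $v$ changes its score distribution function by at most $|v|/k$. Each cell belongs to $(l_i,l_i+k]$ for at most $2k$ indices $i$. Together with Lemma 3, these facts give

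$$\mathbb E\|\bar F_Z-\tilde F^*\|\le2/k+2\rho.$$

Also, $|\beta_j-\tilde\beta_j|\le\|F_X-\tilde F_X\|+4\|\bar F_Z-\tilde F^*\|$. Since $k\asymp\epsilon^{-2}$, we obtain

$$|\mathbb E\beta_j|+\mathbb E[|\beta_j|\mathbf 1_{\mathcal R}]\le C(\rho+\epsilon).$$

At each level, apply Lemma 2 and Markov's inequality for $|\beta_j|\mathbf 1_{\mathcal R}$, each with failure probability $\delta/(4L)$. Adding $\mathbb P(\mathcal R^c)$ proves the claim. □

### A.3 Moving averages and proof of Theorem 1

For $2\le D\le d+1$, put $\theta_D=\min\{D+1,d+3/2\}$, so that $\theta_D>2$. Define a smooth map $\phi$ from $[0,1]^d$ into the closed unit ball of $\mathbb R^D$ as follows.

- If $D\le d$, let $\phi(x)=D^{-1/2}(x_1,\dots,x_D)$.
- If $D=d+1$, let $\phi(x)\in S^d$ have spherical angles $\pi x_1,\dots,\pi x_{d-1},2\pi x_d$.

Let $\nu$ be the law of $\phi(X)$. In the first case $\nu$ has a bounded density. In the second it is absolutely continuous with respect to surface measure and invariant under $y\mapsto-y$.

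The global threshold $\tau$ can cancel any bias that is common to all test points. The following lemma therefore allows an arbitrary shift $w$.

**Lemma 4.** *Let $v_1,\dots,v_m$ lie in the closed unit ball of $\mathbb R^D$, and let $\bar v_s=k^{-1}\sum_{i=s}^{s+k-1}v_i$ for $1\le s\le m-k+1$. For $w\in\mathbb R^D$ and $r>0$, define*

$$\Gamma=\{y:\min_s|y+w-\bar v_s|\le r\}.$$

*If $\nu(\Gamma)\ge3/4$, then $k/m\le Cr^{\theta_D-2}$, where $C$ depends only on $d$.*

*Proof.* We may assume that $r$ is below a small constant. A path of length $\ell$ can be covered by $1+\ell/r$ balls of radius $r$.

Suppose first that $D\le d$. Since $|\bar v_{s+1}-\bar v_s|\le2/k$, the path through the averages has length at most $2m/k$. Thus $\Gamma$ is covered by $3m/(kr)$ balls of radius $2r$, and $3/4\le C(m/k)r^{D-1}$.

Now let $D=d+1$.

**Step 1: the shift is small.** For $y\in\Gamma\cap S^d$ we have $|y+w|\le1+r$, and hence $y\cdot w\le3r/2$. By symmetry, $\nu(\Gamma\cap-\Gamma)\ge1/2$. On this set, $|y\cdot w|\le3r/2$.

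By absolute continuity, there is $c_0>0$ such that every set of $\nu$-measure at least $1/2$ has surface measure at least $c_0$. For $w\ne0$, the band $\{|y\cdot w|\le3r/2\}$ has surface measure at most $Cr/|w|$. Therefore $r':=r+|w|\le Cr$, and we may assume $r'\le1$.

**Step 2: the relevant averages move slowly.** Call $s$ *active* if $|\bar v_s|\ge1-r'$. Every point of $\Gamma\cap S^d$ is within $r'$ of an active average. For active $s$,

$$\frac1k\sum_{i=s}^{s+k-1}|v_i-\bar v_s|\le\big(1-|\bar v_s|^2\big)^{1/2}\le\sqrt{2r'}.\tag{6}$$

Divide the indices $s$ into at most $3m/k$ runs of at most $\lceil k/2\rceil$ consecutive values. In a run containing active indices, let $s\le s'$ be the first and last of them. Their windows share at least $k/2$ terms. Summing the triangle inequality over the shared terms and using (6) gives $|\bar v_s-\bar v_{s'}|\le4\sqrt{2r'}$.

For $s\le i<s'$, the term $v_i$ belongs to the first window and $v_{i+k}$ belongs to the second. The path from $\bar v_s$ to $\bar v_{s'}$ therefore has length

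$$\frac1k\sum_{i=s}^{s'-1}|v_{i+k}-v_i|\le2\sqrt{2r'}+\frac{s'-s}{k}|\bar v_s-\bar v_{s'}|\le4\sqrt{2r'}.$$

**Step 3: covering the sphere.** It follows that $\Gamma\cap S^d$ is covered by $C(m/k)r'^{-1/2}$ balls of radius $2r'$. Each meets the sphere in surface measure at most $Cr'^d$. Hence $c_0\le C(m/k)r^{d-1/2}$. □

Both parts of Theorem 1 follow from the next statement.

**Proposition 1.** *Fix $2\le D\le d+1$ and $\lambda>0$. Consider $D$ calibrations sharing one rule and one design $(X_i,\xi_i)_{i\le m+1}$. In calibration $j$, the data follow the model of Section 2.1 and the level is a fixed $p^{(j)}\in(2\lambda,1-2\lambda)$. Suppose its conditional score distribution function equals*

$$t+\lambda\phi_j(x)\quad\text{whenever }|t-p^{(j)}|\le2\lambda.$$

*There are $c>0$ and $m_0$, not depending on the rule, with the following property. If $m\ge m_0$ and all $D$ conditional coverage errors are below $\epsilon$ with probability at least $0.99$, then $\epsilon>cm^{-1/\theta_D}$.*

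*Proof.* We may assume that $\epsilon\le m^{-1/\theta_D}\le\lambda$.

**Step 1: geometry bounds $k$ from above.** In calibration $j$, put $e^\pm=p^{(j)}\pm\epsilon-\lambda\phi_j(X)$. An error below $\epsilon$ means that $e^-<\hat e<e^+$. By Lemma 1, its threshold $\tau_j$ then satisfies

$$\hat F(e^-)-1/k\le\tau_j\le\hat F(e^+).\tag{7}$$

Let $\bar\phi$ be the mean of $\phi(X_i)$ over the $k$ calibration neighbors of the test point. Given the design, $\hat F(e^\pm)$ has mean $p^{(j)}\pm\epsilon+\lambda\{\bar\phi_j-\phi_j(X)\}$ and variance at most $1/(4k)$. Put $w_j=(\tau_j-p^{(j)})/\lambda$. Chebyshev's inequality and (7) show that, with probability at least $0.98$,

$$|\phi(X)+w-\bar\phi|\le C(\epsilon+k^{-1/2}).$$

List the calibration values $\phi(X_i)$ in increasing order of $Z_i$. The vector $\bar\phi$ is one of their moving averages. These averages and $w$ depend only on the calibration data, which are independent of $X$. Fix a realization of those data for which the last display has conditional probability at least $0.98$. Lemma 4 yields

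$$k/m\le C(\epsilon+k^{-1/2})^{\theta_D-2}.\tag{8}$$

In particular, $k\le m/100$ for large $m$. Otherwise the right side would tend to zero while the left side exceeded $1/100$.

**Step 2: noise bounds $k$ from below.** Use only calibration 1, and draw a second independent test point for the same calibration sample. The two test neighborhoods are disjoint whenever at least $2k$ calibration coordinates separate the test coordinates. By exchangeability of ranks, they intersect with probability at most $4k/(m+1)\le0.04$.

Let $S=k\hat F(e^-)$ and $W=k\hat F(e^+)-S$, and define $S',W'$ likewise at the second test point. Then $\mathbb EW=\mathbb EW'=2k\epsilon$. If both errors are below $\epsilon$, (7) holds twice with the same $\tau_1$, so $|S-S'|\le1+W+W'$. By Markov's inequality, with probability at least $0.98-0.04-0.1$, the neighborhoods are disjoint and

$$|S-S'|\le1+40k\epsilon.$$

Given a design with disjoint neighborhoods, $S$ is independent of $S'$. It is a sum of $k$ independent Bernoulli variables whose parameters are bounded away from zero and one. Its characteristic function is bounded in modulus by $e^{-cku^2}$ for $|u|\le\pi$. By Fourier inversion, each value of $S$ has conditional probability at most $C/\sqrt k$. Therefore

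$$0.84\le C(3+80k\epsilon)/\sqrt k.$$

This gives $k\ge c\epsilon^{-2}$ whenever $k$ exceeds a constant $k_0$.

It remains to exclude $k\le k_0$. The function $\pi(e)$ changes only at scores of points that are neighbors of the test point or have it as a neighbor. These are among the at most $2k$ calibration points within $k$ ranks of $Z$. An error below $\epsilon$ requires one of their scores to lie in $[e^-,e^+]$. Hence $0.99\le4k\epsilon$, which fails for $k\le k_0$ and large $m$.

**Step 3: combining the bounds.** Substituting $k\ge c\epsilon^{-2}$ on both sides of (8) gives $\epsilon^{-2}/m\le C\epsilon^{\theta_D-2}$, as required. □

**Proof of Theorem 1.** Choose smooth functions $\psi_1,\dots,\psi_L$ with disjoint compact supports in $(0,1)$, such that $\psi_j=1$ near $p_j$.

For (a), take $D=\min\{L,d+1\}$ and define $P^*$ by

$$F_x(t)=t+\lambda\sum_{j=1}^D\phi_j(x)\psi_j(t).$$

For sufficiently small fixed $\lambda$, this law belongs to $\mathcal P_d$, and $\psi_j=1$ on $[p_j-2\lambda,p_j+2\lambda]$. Apply Proposition 1 with common scores and the levels $p_1,\dots,p_D$.

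For (b), take $D=d+1$ and let the $j$th law have $F_x(t)=t+\lambda\phi_j(x)\psi_1(t)$. Generate all $d+1$ score samples on a common design, and use the level $p_1$ in each. If every failure probability were at most $1/(100(d+1))$, all errors would be below $cm^{-1/(d+3/2)}$ with probability at least $0.99$. This contradicts Proposition 1. □

### A.4 Proof of Theorem 3

**Upper bounds.** The strip rule gives exponent $d+3/2$ for all three types. Theorem 2(b) with $\tilde F=F$ gives exponent $L+1$ for the oracle. Theorem 2(c) gives the upper bound for unrestricted cutoffs.

For a learned rule, put $h=m^{-1/(d+4)}$. Let $F_x^\circ$ be the empirical distribution function of the training scores whose covariates lie within supremum distance $h$ of $x$. Take it to be uniform if there are none. Inequality (2) and the Taylor argument for Theorem 2(c) give

$$\mathbb E\|F_X^\circ-F_X\|\le C\{h^2+(mh^d)^{-1/2}\}\le Cm^{-2/(d+4)}.$$

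Let $\tilde F_x$ be the first nearest element to $F_x^\circ$ in a finite $1/m$-net of $\mathcal C$. Then $\|\tilde F_x-F_x\|\le2\|F_x^\circ-F_x\|+1/m$. Apply Markov's inequality to $\rho$, and Theorem 2(b) conditionally on the training sample, each with $\delta/2$. This gives exponent $\max\{L+1,d/2+2\}$.

**Lower bounds from Theorem 1.** Part (b) settles fixed rules, and part (a) settles oracle rules for $L\ge2$. Part (a) holds for every rule under one law, so it also applies to learned rules after conditioning on the training sample. Two standard testing arguments [Tsybakov, 2009, Chapter 2] supply the remaining bounds.

**Arbitrary cutoffs.** Partition $[0,1]^d$ into cubes of side $h=1/\lceil m^{1/(d+4)}\rceil$. On cube $l$, let $K_l$ be a rescaled copy of a fixed smooth bump that is supported in the interior and equals one on at least half the cube. For signs $\omega_l$, define

$$F_x(t)=t+\lambda h^2\sum_l\omega_lK_l(x)\psi_1(t).$$

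For small $\lambda$, these laws belong to $\mathcal P_d$. Changing one sign changes the law of the $2m$ observed pairs by Kullback–Leibler divergence at most $Cm\lambda^2h^{d+4}\le C\lambda^2$. By Pinsker's inequality, the total variation distance is at most $1/2$ for small $\lambda$.

Where $K_l(x)=1$, no cutoff has error below $\lambda h^2$ under both signs. The two failure probabilities at such an $x$ thus average at least $1/4$. Averaging over $X$ and the signs shows that, for every cutoff procedure, some law has $\mathbb P(\mathrm{Err}\ge\lambda h^2)\ge1/8$. This proves the lower bound of order $m^{-2/(d+4)}$ for unrestricted cutoffs, and hence for learned rules.

**Oracle rules at one level.** Fix a rule, and compare $F_x(t)=t$ with $F_x(t)=t+\lambda m^{-1/2}\psi_1(t)$. The rank test commutes with increasing transformations of the score, so $\mathrm{Err}$ has the same distribution under both laws. For small $\lambda$, the laws of the calibration samples are within total variation distance $1/2$. No cutoff has error below $\lambda m^{-1/2}/2$ under both. Under the first law, every rule therefore satisfies $\mathbb P(\mathrm{Err}\ge\lambda m^{-1/2}/2)\ge1/4$.

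Taking the best upper bound and the largest lower bound in each case gives the stated exponents. □
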